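# Coloring Circular Arcs and Chords Has No Asymptotic Approximation Scheme Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that two classical Set Covering problems, coloring the arcs of a circle and coloring its chords, have no asymptotic polynomial-time approximation scheme unless P = NP. There is a constant $\gamma>0$ such that, for both problems and arbitrarily large $K$, it is NP-hard to distinguish instances that can be colored with $K$ colors from instances that need $(1+\gamma)K$. Both problems have been known to be NP-hard since 1980. To our knowledge, no constant factor had been ruled out for arcs, and no asymptotic factor for chords. The same instances show, with no complexity assumption, that both Set Covering relaxations have asymptotic integrality gap larger than 1.

The main tool is a version of the PCP theorem for *monotone* formulas, in which the clauses access the variables through a constant number of increasing maps.

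On the positive side, for every fixed $\varepsilon>0$ we color arcs within a factor $1+1/e+\varepsilon$ of the optimum in expected polynomial time. Kumar [20] obtained this ratio when the optimum is superlogarithmic in the number of arcs. For arbitrary instances, the best earlier ratio known to us is $3/2$.

## 1 Introduction

The Round and Approx (R&A) method of Bansal, Caprara and Sviridenko [4] samples sets from a solution of the Linear Programming (LP) relaxation of a Set Covering problem, and covers the remaining elements by a simple algorithm. Their paper closes by discussing whether the method can be boosted, and whether it is of use outside Bin Packing. We study two problems outside Bin Packing whose LP relaxations can be solved exactly, and ask whether any method can bring the guarantee arbitrarily close to 1.

The first problem is *Arc Coloring*, that is, coloring circular-arc graphs. We must color given arcs of a circle with the fewest colors, so that intersecting arcs receive distinct colors. The arcs may be periodic jobs to be assigned to machines, live ranges of the variables of a loop to be assigned to registers, or connections in an optical ring to be assigned to wavelengths.

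The second problem is *Chord Coloring*, that is, coloring circle graphs. Here we are given chords, and crossing chords must receive distinct colors. This is the problem of embedding a graph in a book with the fewest pages when the vertex order is prescribed. It also arises in sorting with parallel stacks [12].

### Literature review

Garey, Johnson, Miller and Papadimitriou [16] proved that both problems are NP-hard, and that Arc Coloring is polynomial for every fixed number of colors. Marx [22] gave a short hardness proof for arcs, starting from a disjoint paths problem of Vygen [29]. These reductions separate $K$ colors from $K+1$.

For Arc Coloring, Tucker [27] observed that twice the maximum load always suffices, and Karapetyan [19] obtained the ratio $3/2$. Kumar [20] obtained the asymptotic ratio $1+1/e$ for instances with $n$ arcs whose optimum grows faster than $\ln n$. His algorithm rounds an LP solution at random and colors the leftover arcs as intervals, so it is a precursor of R&A. Da Fonseca and Dutta [15] recently used the same pattern for unit disk graphs.

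For Chord Coloring, logarithmic guarantees are due to Černý [7] and Davies [8]. Unger [28] showed that deciding $K$-colorability is NP-complete for each fixed $K\ge4$, and Lewandowski [21] gave a polynomial algorithm for $K=3$. Hardness for fixed $K$ excludes absolute ratios below $5/4$, but leaves room for an algorithm that uses one extra color. Tanaka and Matsui [26] gave a compact formulation of the LP relaxation, whose value was within 1 of the optimum on all their random instances.

### Contribution and outline

Unless P = NP, we rule out asymptotic approximation schemes for both problems (Theorems 3 and 4). The same follows for routing and wavelength assignment in rings.

The difficulty is that arcs and chords interact only by comparing endpoints. With $\varepsilon K$ spare colors one can discard a small fraction of the objects and shift the others along the order, as in the linear grouping of Fernandez de la Vega and Lueker [14]. This tends to erase whatever a reduction has encoded in the exact positions. One structure survives such shifts: a short cycle of comparisons $v_1\le v_2\le\dots\le v_\ell\le v_1$ forces equality. However, gadgets built on such cycles can pass information only along order-preserving maps.

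We therefore first prove that the PCP theorem holds for formulas wired by a constant number of increasing maps (Section 3). In Section 4 we turn these formulas into a cycle partition problem, which we represent by arcs in Section 5 and by chords in Section 6.

In Section 7 we return to R&A and remove the assumption on the optimum from Kumar's result.

## 2 Preliminaries

An instance $I$ is a finite set of closed arcs, or of chords, with distinct endpoints. Two arcs *conflict* if they intersect, and two chords conflict if they cross. A *configuration* is a conflict-free subset of $I$, and $\mathcal C$ is the collection of all configurations. Both problems are the Set Covering problem

$$\min\Big\{\sum_{C\in\mathcal C}x_C:\ \sum_{C\ni i}x_C\ge1\ (i\in I),\ \ x_C\in\{0,1\}\ (C\in\mathcal C)\Big\}.\tag{1}$$

We write $\mathrm{opt}(I)$ for its value and $\mathrm{lp}(I)$ for the value of its LP relaxation.

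An *asymptotic polynomial-time approximation scheme* (APTAS) provides, for each fixed $\varepsilon>0$, a polynomial-time algorithm that uses at most $(1+\varepsilon)\mathrm{opt}(I)+O_\varepsilon(1)$ colors. Without the additive term it is a PTAS.

The *load* of a set of arcs at a point is the number of its arcs containing the point. A set of arcs that misses some point of the circle is a set of intervals. It can be colored in polynomial time with as many colors as its maximum load.

We let $[n]:=\{1,\dots,n\}$. Products of ordered sets are always ordered lexicographically. All hardness statements refer to deterministic polynomial-time many-one reductions.

## 3 The General Method

Our reductions start from formulas of the following kind.

**Definition 1** *A CNF formula over a linearly ordered set $V$ of Boolean variables is $(q,D)$-monotone if its clauses are partitioned into at most $D$ classes of the following form. The clauses of a class are indexed by a linearly ordered set $E$. There are strictly increasing maps $\psi_1,\dots,\psi_q:E\to V$ and signs $\sigma_1,\dots,\sigma_q\in\{0,1\}$ such that clause $e$ is satisfied exactly when variable $\psi_a(e)$ has value $\sigma_a$ for some $a\in[q]$.*

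The word "monotone" refers to the maps, not to the signs. The orders and the classes are part of the input, and a variable may be repeated in a clause. For example, the clauses $x_v\vee\neg x_{v+1}\vee x_{2v}$ form one class.

Each variable of a monotone formula occurs in at most $qD$ clauses, but monotonicity is far more restrictive than this. An increasing map is determined by its image, so there are only $2^{O(|V|)}$ monotone formulas for fixed $q$ and $D$. Hence a general formula with bounded occurrences cannot be made monotone by reordering its variables.

**Theorem 1** *There are constants $q\ge2$, $D$ and $\delta>0$ such that it is NP-hard to distinguish satisfiable $(q,D)$-monotone formulas from those in which every assignment violates at least $\delta|V|$ clauses.*

We use three known results. The first is the PCP theorem, and the second is the existence of assignment testers, also called PCPs of proximity. In a 3-CNF formula each clause has exactly three literals, not necessarily distinct.

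**Lemma 1 ([1, 2])** *For some constant $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.*

**Lemma 2 ([5, 9, 10])** *There are a constant $\beta>0$ and a polynomial-time algorithm that turns a Boolean circuit into a 3-CNF formula, over the inputs of the circuit and auxiliary variables, such that:*

*(a) every accepted input extends to a satisfying assignment;*

*(b) if an input has relative Hamming distance at least $1/24$ from every accepted input, then each of its extensions violates at least a $\beta$ fraction of the clauses.*

The third is the explicit construction of monotone expanders by Bourgain and Yehudayoff.

**Lemma 3 ([6])** *There are constants $d$ and $\theta>0$ such that, for every $N$, one can construct in time polynomial in $N$ strictly increasing partial maps $\varphi_1,\dots,\varphi_d$ from $[N]$ to $[N]$ with $|\bigcup_a\varphi_a(A)|\ge(1+\theta)|A|$ whenever $|A|\le N/2$.*

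(The result in [6] concerns large $N$. For bounded $N$, take all shifts.) Applying the lemma to the minority positions of a bit string gives the following consequence:

$(*)$ If $g:[N]\to\{0,1\}$ violates $s$ of the equations $g(i)=g(\varphi_a(i))$, then $g$ can be made constant by changing at most $s/\theta$ values.

The idea of the proof is to give every clause its own copy of an encoding of the *whole* assignment. Any variable can be decoded from a fixed pattern of positions, translated to an arbitrary starting point, and translations are increasing maps.

The two codes we use are standard: the low-degree extension [3] and the Reed–Muller code with Reed's decoding rule [25]. The tester is used as in robust composition [5, 10]. Keeping copies consistent by an expander goes back to [24], and Dvir and Wigderson [11] observed that such replacement products respect monotonicity.

**Proof of Theorem 1** Let $\Phi$ be an instance of Lemma 1 with $n\ge4$ variables and $m$ clauses. Put

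$$h:=\lceil\log_2n\rceil,\qquad k:=1+\lceil\log n/\log h\rceil,\qquad r:=kh,$$

and let $p$ be a prime with $2r<p\le4r$.

*The outer code.* Since $h^{k-1}\ge n$, we can choose distinct vectors $s_1,\dots,s_n\in\{1\}\times\{0,\dots,h-1\}^{k-1}\subseteq\mathbb F_p^k$.

For every $b\in\{0,1\}^n$ there is a homogeneous polynomial $f_b$ of degree $r$ over $\mathbb F_p$, possibly zero, with $f_b(s_i)=b_i$ for all $i$. To obtain it, interpolate in the last $k-1$ coordinates with individual degrees below $h$, and homogenize with the first coordinate. By homogeneity, for every $y\in\mathbb F_p^k$,

$$t\mapsto f_b(y+ts_i)\ \text{ has degree at most } r\text{, and its coefficient of } t^r \text{ is } b_i.\tag{2}$$

For $t\in\mathbb F_p$, let $s_{i,t}\in\{0,\dots,p-1\}^k$ be the integer vector representing $ts_i$. Define the integer boxes

$$Y:=\{0,\dots,kp-1\}^k,\qquad Y^+:=\{0,\dots,(k+1)p-1\}^k.$$

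Then $y+s_{i,t}\in Y^+$ for $y\in Y$, and $|Y^+|\le3|Y|$. Moreover, $|Y^+|=(\log n)^{O(k)}=n^{O(1)}$.

Encode the elements of $\mathbb F_p$ by a Hadamard code $\mathrm{enc}$, of length $w<2p$ and relative distance $1/2$. A *word* is a string of $p$ symbols of $w$ bits each. A *codeword* is a word $(\mathrm{enc}(P(t)))_{t\in\mathbb F_p}$, where $P$ is a polynomial of degree at most $r$. Distinct codewords have relative distance more than $1/4$.

The *value* of a codeword is 0 if the coefficient of $t^r$ in $P$ is zero, and 1 otherwise. The value of an arbitrary word is that of a nearest codeword, chosen by a fixed rule.

For each clause $c$ of $\Phi$, take a circuit of size $p^{O(1)}$ that reads three words, one for each variable of $c$. It accepts if they are codewords whose values satisfy $c$. Let $\Psi_c$ be the formula that Lemma 2 gives for this circuit.

Suppose that the values of three words violate $c$. Any accepted input then has, in one of the three places, a codeword other than the chosen nearest one. Its relative distance is at least $1/8$ in that place, and hence at least $1/24$ overall. Therefore:

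$(**)$ If the values of three words violate $c$, then every extension of these words violates at least a $\beta$ fraction of the clauses of $\Psi_c$.

The circuit depends only on the signs in $c$, so there are at most eight distinct formulas $\Psi_c$. By repeating clauses, we may assume that they all have the same number $R=h^{O(1)}$ of clauses. Choose an integer constant $\mu\ge1$ such that $J:=h^\mu$ bounds both $w$ and the number of auxiliary variables of each $\Psi_c$.

*The inner code.* Let $U:=\{0,1\}^{\mu h}$, so that $|U|=n^{O(1)}$. Since $\binom{\mu h}{\mu}\ge h^\mu$, we can fix distinct $\mu$-subsets $Q_1,\dots,Q_J$ of the coordinates. For $\pi\in\{0,1\}^J$ and $G:U\to\{0,1\}$ define, modulo 2,

$$\widehat\pi(u):=\sum_{j=1}^J\pi_j\prod_{i\in Q_j}u_i,\qquad \partial_jG(u):=\sum_{T\subseteq Q_j}G(u\oplus\mathbf 1_T).$$

Shorter strings $\pi$ are padded with zeros. The operator $\partial_j$ maps the monomial of $Q_j$ to 1, and annihilates every monomial that misses a coordinate of $Q_j$. Hence

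$$\partial_j\widehat\pi(u)=\pi_j\qquad\text{for all }u\in U.\tag{3}$$

*The constraints.* Let $\Omega:=[m]\times[R]\times Y^+\times U$. For each $(c,\rho,y,u)\in\Omega$ we have two Boolean variables $X(c,\rho,y,u)$ and $Z(c,\rho,y,u)$. Each of the two tables is ordered as $\Omega$, and all of $X$ precedes all of $Z$. Thus $|V|=2|\Omega|$. The operators $\partial_j$ act on the argument $u$.

There are three kinds of constraints.

- **(A)** For each $(y,u)$, the equations of $(*)$ for the function $X(\cdot,\cdot,y,u)$ on the ordered set $[m]\times[R]$.
- **(B)** For each $(c,y,u)$, the equations of $(*)$ for the function $Z(c,\cdot,y,u)$ on $[R]$.
- **(C)** For each $(c,\rho,y,u)$ with $y\in Y$, the $\rho$-th clause of $\Psi_c$ under the following substitution. In the word for variable $i$ of $\Phi$, bit $j$ of symbol $t$ is replaced by $\partial_jX(c,\rho,y+s_{i,t},u)$. Auxiliary variable $j$ is replaced by $\partial_jZ(c,\rho,y,u)$.

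A constraint (C) reads a list of $q:=3\cdot2^\mu$ variables, whose positions we call *slots*. We give the equations $q$ slots as well, by repeating a variable. The output formula has one clause for each constraint and each pattern in $\{0,1\}^q$ that the constraint forbids. It is constructed in polynomial time.

*Monotonicity.* Every constraint is indexed by an element of $\Omega$ and, for (A) and (B), by one of the maps $\varphi_a$. We split the constraints into a constant number of groups such that, within a group, each slot is a strictly increasing function of the index in $\Omega$.

For (A) and for (B), take one group for each $\varphi_a$. Applying an increasing partial map to one factor of a lexicographic product preserves the order.

In a constraint (C), each of the three literals specifies a table, a shift $s$ (zero for $Z$) and a set $Q_j$. All of these depend only on $(c,\rho)$. A slot has the form

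$$(c,\rho,y,u)\ \mapsto\ (c,\rho,\,y+s,\,u\oplus\mathbf 1_T),\qquad T\subseteq Q_j,$$

where $T$ depends only on $(c,\rho)$ and the slot. Group the constraints by the three tables and by the three $\mu$-bit strings obtained by restricting $u$ to the three sets $Q_j$. This gives at most $2^{3\mu+3}$ groups.

Consider two indices in one group. If they differ in $(c,\rho)$, the slot preserves their order. If they agree in $(c,\rho)$ and differ in $y$, it does so because translation preserves the order of $\mathbb Z^k$. If they differ only in $u$, the two strings agree on $Q_j$, so flipping bits of $Q_j$ does not affect their first difference.

Each constraint yields at most one clause with any given sign pattern. Splitting the groups by sign pattern therefore gives a $(q,D)$-monotone formula with $D:=2^q(2d+2^{3\mu+3})$.

*Completeness.* Let $b$ satisfy $\Phi$. Set $X(c,\rho,y,\cdot):=\widehat\pi$ with $\pi=\mathrm{enc}(f_b(y\bmod p))$. By (2) and (3), for fixed $c$ and $y\in Y$, the three substituted words do not depend on $\rho$ or $u$, and they are codewords whose values satisfy $c$.

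Let $\pi_{c,y}$ be an auxiliary assignment that extends these words to a satisfying assignment of $\Psi_c$, and set $Z(c,\rho,y,\cdot):=\widehat{\pi_{c,y}}$. For $y\notin Y$ set $Z$ to zero. All constraints hold.

*Soundness.* Suppose that every assignment violates at least $\eta m$ clauses of $\Phi$. Consider an assignment to $V$ that violates $N$ clauses, and hence at most $N$ constraints.

By $(*)$, after changing at most $N/\theta$ variables, $X$ depends only on $(y,u)$ and $Z$ depends only on $(c,y,u)$. For fixed $(c,\rho)$ each slot is injective, so each variable occurs in at most $q$ constraints (C). The new assignment therefore violates at most $N(1+q/\theta)$ of them.

Now fix $(y,u)\in Y\times U$. For each variable $i$ of $\Phi$, the word

$$W_i:=\big(\partial_jX(y+s_{i,t},u)\big)_{t\in\mathbb F_p,\ j\in[w]}$$

does not depend on $c$ or $\rho$. The values of $W_1,\dots,W_n$ form an assignment to $\Phi$, which violates at least $\eta m$ clauses $c$.

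For such a $c$, the $R$ constraints indexed by $(c,\cdot,y,u)$ evaluate $\Psi_c$ on the three corresponding words and on one fixed auxiliary assignment. By $(**)$, at least $\beta R$ of them fail. Summing over $(y,u)$,

$$N(1+q/\theta)\ \ge\ \eta\beta\, mR\,|Y|\,|U|\ \ge\ \eta\beta\,|V|/6 .$$

The theorem follows with $\delta:=\eta\beta/(6(1+q/\theta))$. $\square$

## 4 A Hard Cycle Partition Problem

The problem of this section is the common source of both coloring results.

**Definition 2** *A ring network with $\ell\ge3$ stages consists of blocks and links. A block is a linearly ordered finite set of points, and belongs to a stage in $\mathbb Z_\ell$. A link goes from a block of some stage $i$ to a block of stage $i+1$, and is a linearly ordered set of edges. Each edge has a tail in the first block and a head in the second, and both are nondecreasing along the link. For every block $B$, the number $N(B)$ of edges entering $B$ equals the number leaving it.*

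The edges leaving stage $i$ form *layer* $i$. All layers have the same size $K$, the *width* of the network.

A *tour* is a cyclic sequence $(e_i)_{i\in\mathbb Z_\ell}$, with $e_i$ in layer $i$, such that for every $i$

$$\mathrm{head}(e_i)\text{ and }\mathrm{tail}(e_{i+1})\text{ lie in the same block, and }\ \mathrm{head}(e_i)\le\mathrm{tail}(e_{i+1}).\tag{4}$$

A *fractional partition* gives nonnegative weights to tours so that every edge receives total weight 1.

To *subdivide* a link, we insert a sequence of new blocks, each a copy of the ordered edge set of the link, and replace each edge by the path through its copies. A sequence obeying (4) traverses the subdivided link along pieces of edges $e^1\le\dots\le e^s$. These pieces can be replaced by the single edge $e^1$, since $\mathrm{head}(e^1)\le\mathrm{head}(e^s)$. The replacement preserves (4) and edge-disjointness. Conversely, any edge can be replaced by its path.

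**Theorem 2** *There are constants $L$ and $\xi>0$ such that the following holds for every constant $K_0$. Among ring networks that have at most $L$ blocks, at most $L$ links, width $K\ge K_0$ and a fractional partition, it is NP-hard to distinguish the cases:*

*(i) the edges can be partitioned into $K$ tours;*

*(ii) there are at most $(1-\xi)K$ edge-disjoint tours.*

The variable and clause gadgets below follow Even, Itai and Shamir [13]. Balancing the degrees by an extra commodity is as in [22, 29]. Our additional task is to keep the number of blocks constant while tolerating the inequality in (4).

**Proof** Take a formula from Theorem 1. We may assume $|V|\ge K_0$, since smaller formulas can be decided by enumeration. By splitting each class into at most $q!$ classes and permuting the literals, we may also assume that every clause satisfies

$$\psi_1(e)\ge\psi_2(e)\ge\dots\ge\psi_q(e).\tag{5}$$

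We still write $D$ for the number of classes. Let $E_c$ be the index set of class $c$. An *occurrence* is a pair $o=(c,a)$ with $a\in[q]$. It has a map $\psi_o:E_c\to V$ and a sign $\sigma_o$.

We first build the blocks and links, and assign stages afterwards.

1. Take copies $S$ and $T$ of $V$, and copies $A_o$ and $B_o$ of $V$ for each occurrence $o$. For $\sigma\in\{0,1\}$, *track* $\sigma$ starts at $S$, visits $A_o$ and then $B_o$ for every $o$ with $\sigma_o\ne\sigma$ in lexicographic order, and ends at $T$. Consecutive blocks of a track are joined by an identity link, which has an edge from $v$ to $v$ for each $v$.
2. For each class $c$, take copies $S_c$ and $T_c$ of $E_c$. For each $o=(c,a)$, add a link $S_c\to A_o$ with edges from $e$ to $\psi_o(e)$, and a link $B_o\to T_c$ with edges from $\psi_o(e)$ to $e$, for $e\in E_c$.
3. Add identity links $T\to S$ and $T_c\to S_c$. These are *return links*.
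4. Add one-point blocks $S_*$ and $T_*$. Make indegree and outdegree equal at every other point by adding edges from $S_*$ or edges to $T_*$, as needed. Collect these edges into links according to their other block. Finally, balance $S_*$ and $T_*$ by a return link $T_*\to S_*$.

The blocks and the non-return links form an acyclic graph. A *circuit* is a cyclic sequence of edges that obeys (4) and has exactly one return edge.

Give the blocks the stages $1,\dots,\ell-1$ in a topological order. Subdivide each link at every stage that it skips, with the return links running forward through stage 0. This yields a ring network with a constant number of blocks and links. Its width $K$ is the number of return edges, so $|V|\le K=O(|V|)$. Circuits give tours, and edge-disjoint tours give edge-disjoint circuits. It therefore suffices to argue about circuits.

*Completeness.* Take a satisfying assignment. For a variable $v$ of value $\sigma$, use its return edge and the edges $v$ of track $\sigma$. For a clause $e$ of class $c$, choose an occurrence $o$ that satisfies it, and use its return edge and the path $S_c\to A_o\to B_o\to T_c$ through the point $\psi_o(e)$.

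The middle edge of this path lies on track $1-\sigma_o$, which the variable $\psi_o(e)$ does not use. No other clause uses it, since $\psi_o$ is injective. So these circuits are edge-disjoint.

The remaining edges are balanced at every point, and thus split into simple directed cycles. The only remaining return edges go from $T_*$ to $S_*$, so each cycle contains exactly one and is a circuit. This gives (i).

*The fractional partition.* For any formula, give weight $1/2$ to both of the above circuits for each variable. For each clause, give weight $1/2$ to the circuits through its first two occurrences. No edge receives more than 1, and the return edges of Step 3 receive exactly 1. The unused capacities form a circulation, which splits into weighted circuits as before.

*Soundness.* Take $\tau$ edge-disjoint circuits. They leave $K-\tau$ return edges unused.

A circuit through the return edge of a variable $v$ goes from $S$ to $T$, so it follows some track $\sigma$. Its indices are nondecreasing, start at or above $v$, and end at or below $v$. Hence it uses edge $v$ of every link of that track. Assign the value $\sigma$ to $v$. Variables whose return edge is unused get arbitrary values.

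Consider next a circuit through the return edge of a clause $e$ of class $c$. It enters some $A_o$, with $o=(c,a)$, by the edge of a clause $e'\ge e$, and takes an edge $v$ of $A_o\to B_o$. It leaves the track at some $B_{o'}$, with $o'=(c,a')$ and $a'\ge a$, by the edge of a clause $e''\le e$. By (4) and (5),

$$\psi_o(e)\le\psi_o(e')\le v\le\psi_{o'}(e'')\le\psi_{o'}(e)\le\psi_o(e).$$

Thus $v=\psi_o(e)$. If the return edge of $v$ is used, its circuit must avoid track $1-\sigma_o$. Then $v$ has value $\sigma_o$ and the clause is satisfied.

So for every violated clause, either its own return edge or that of one of its variables is unused. At most $qD(K-\tau)$ clauses are violated. In the negative case of Theorem 1 this gives $K-\tau\ge\delta|V|/(qD)$, which is at least $\xi K$ for a constant $\xi>0$. $\square$

## 5 Inapproximability of Arc Coloring

We lay a ring network on a circle as follows. The stages appear in clockwise order, and the blocks of each stage appear consecutively. Inside a block, every head and every tail of an edge gets its own position. These ends are sorted by their points, with heads before tails at the same point. Remaining ties are broken consistently with the order of each link.

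Within a block, the head of $e$ then precedes the tail of $e'$ exactly when $\mathrm{head}(e)\le\mathrm{tail}(e')$. Each edge becomes the arc running clockwise from its tail to its head.

**Theorem 3** *There is a constant $\gamma>0$ such that, for every constant $K_0$, it is NP-hard to distinguish $\mathrm{opt}(I)=K$ from $\mathrm{opt}(I)\ge(1+\gamma)K$ among Arc Coloring instances with $\mathrm{lp}(I)=K\ge K_0$. In particular, Arc Coloring has no APTAS unless P = NP.*

**Proof** Lay out a network from Theorem 2, and put a *marker* between every two consecutive blocks. There are at most $L$ markers.

The marker between stages $i$ and $i+1$ is covered precisely by the $K$ arcs of layer $i$. As many arcs start in a block as end in it, so every marker has load $K$.

The arcs of a tour are pairwise disjoint. Hence the fractional partition gives $\mathrm{lp}(I)=K$, and in case (i) we have $\mathrm{opt}(I)=K$.

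Take a coloring with $K+s$ colors. Each marker is missed by exactly $s$ colors, so at least $K-Ls$ colors cover all the markers. Such a color has one arc $e_i$ in each layer $i$. Since $e_i$ and $e_{i+1}$ are disjoint, the head of $e_i$ precedes the tail of $e_{i+1}$ within stage $i+1$. No marker lies between them, so they are in the same block. The color is therefore a tour.

In case (ii) it follows that $K-Ls\le(1-\xi)K$, and we take $\gamma:=\xi/L$. $\square$

In *Ring Routing and Coloring* we are given pairs of nodes of an undirected cycle. For each pair we choose one of the two paths and a color, so that paths sharing an edge have distinct colors. The goal is to minimize the number of colors.

**Corollary 1** *Unless P = NP, Ring Routing and Coloring has no APTAS, and there is no PTAS for finding a largest $K$-colorable subset of a set of arcs, with $K$ part of the input.*

**Proof** Use the pairs of endpoints of the $\ell K$ arcs above, and consider a solution with $K+s$ colors in which $b$ pairs take the complementary path. Of the $\ell$ markers between stages, an original arc covers one and its complement covers $\ell-1$. Hence $\ell K+(\ell-2)b\le\ell(K+s)$, and so $b\le3s$. Giving these $b$ arcs new colors yields $\mathrm{opt}(I)\le K+4s$. Thus the gap persists with $\gamma/4$ in place of $\gamma$.

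For the second claim, all $\ell K$ arcs can be colored with $K$ colors in case (i). In case (ii), at least $\gamma K$ of them must be left out. $\square$

## 6 Inapproximability of Chord Coloring

If we simply replace arcs by chords, nested arcs stop conflicting. We restore enough of the lost conflicts by adding cliques that limit the number of colors visiting a block. Cliques are used to force colors in [16] as well.

**Theorem 4** *There is a constant $\gamma'>0$ such that, for every constant $K_0$, it is NP-hard to distinguish $\mathrm{opt}(I)=K$ from $\mathrm{opt}(I)\ge(1+\gamma')K$ among Chord Coloring instances with $\mathrm{lp}(I)=K\ge K_0$. In particular, Chord Coloring has no APTAS unless P = NP.*

**Proof** Take a network from Theorem 2 and subdivide every link by two *new* blocks. Each layer becomes three layers, the second of which we call a *middle* layer. Cases (i) and (ii) and the fractional partition are preserved.

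Lay the network out as in Section 5. In the two stages that bound a middle layer, list the new blocks in the same order of links. Replace each edge by the chord joining its ends. The chords of any one link cross pairwise, and so do all $K$ chords of a middle layer.

For each block $B$, add a *guard* of $K-N(B)$ pairwise crossing chords, each with one end just before $B$ and the other just after it. Guards of different blocks do not cross. Among the chords of the network, the guard of $B$ crosses exactly those with an end in $B$.

The chords of a tour do not cross. In case (i), exactly $K-N(B)$ tours avoid $B$, and their colors can be used for its guard. Hence $\mathrm{opt}(I)=K$.

Likewise, in the fractional partition the tours avoiding $B$ have total weight $K-N(B)$. Add to each tour a uniformly random chord from the guard of every block that it avoids. This covers each guard chord with weight 1, so $\mathrm{lp}(I)=K$ in both cases.

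Now take a coloring with $K+s$ colors. Let $\mathrm{In}(B)$ and $\mathrm{Out}(B)$ be the sets of colors on the edges entering and leaving $B$. Because of the guard,

$$|\mathrm{In}(B)\cup\mathrm{Out}(B)|\le N(B)+s.\tag{6}$$

A new block has one entering link and one leaving link, so both sets have size $N(B)$. By (6), each of them contains at most $s$ colors that are missing from the other.

For an old block $B$, the middle parts of the original links leaving $B$ carry $N(B)$ distinct colors. By the previous paragraph, all but at most $s$ per link belong to $\mathrm{Out}(B)$. Hence $|\mathrm{Out}(B)|\ge N(B)-Ls$, and (6) gives $|\mathrm{In}(B)\setminus\mathrm{Out}(B)|\le(L+1)s$.

Call a color *bad* if it lies in $\mathrm{In}(B)\setminus\mathrm{Out}(B)$ for some block $B$. There are at most $2Ls+L(L+1)s=L(L+3)s$ bad colors.

Fix a middle layer, and start from one of its edges whose color is not bad. Whenever we enter a block, we can leave it by an edge of the same color. After one turn around the circle we are back in the middle layer. We must be on the starting edge, because the colors in that layer are distinct.

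In each block visited, the entering head precedes the leaving tail, since otherwise the two chords would cross. We have therefore found a tour. Distinct colors give edge-disjoint tours, so in case (ii) we get $K-L(L+3)s\le(1-\xi)K$. We take $\gamma':=\xi/(L(L+3))$. $\square$

The reductions map negative instances to case (ii) whether or not P = NP. This gives an unconditional statement.

**Corollary 2** *For both Arc Coloring and Chord Coloring, there are instances with $\mathrm{lp}(I)$ arbitrarily large and $\mathrm{opt}(I)\ge(1+\min\{\gamma,\gamma'\})\,\mathrm{lp}(I)$.*

## 7 Improved Approximation for Arc Coloring

The analysis of R&A in [4] bounds the cost of the residual instance by a few weight vectors, and applies a concentration inequality to each of them. For arcs, the natural vectors are the loads at the points of the circle. Their number is not bounded in terms of the optimum, which explains the assumption in [20].

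We keep Kumar's rounding, but apply it only to a number of arcs that is polynomial in the optimum. The other arcs are fitted in by a shifting argument in the style of [18]. We use McDiarmid's inequality in the following form.

**Lemma 4 ([23])** *Suppose that a function of $k$ independent random variables changes by at most 1 when one variable changes. Then it exceeds its expectation by $t\ge0$ or more with probability at most $e^{-2t^2/k}$.*

**Theorem 5** *For every fixed $\varepsilon>0$, there is a randomized algorithm with expected polynomial running time that colors every Arc Coloring instance $I$ with at most $(1+1/e+\varepsilon)\,\mathrm{opt}(I)$ colors.*

**Proof** A maximum-weight configuration can be found by dynamic programming, so the LP relaxation of (1) can be solved in polynomial time [17]. Let $k:=\lceil\mathrm{lp}(I)\rceil\le\mathrm{opt}(I)$ and $r:=\lceil2/\varepsilon\rceil$.

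All loads are at most $k$, so $\mathrm{opt}(I)\le2k$. If $k$ is below a suitable constant depending on $\varepsilon$, we solve the instance exactly by [16]. Assume from now on that it is larger.

By removing arcs from configurations and adding the empty configuration, we get an LP solution $x$ of value $k$ that covers each arc exactly once. Fix a point $z$ of the circle. Add dummy arcs consisting of $z$ alone until its load is $k$, and distribute them fractionally over the configurations that miss $z$. Each configuration in the support now has exactly one arc through $z$, and each arc is still covered exactly once.

Let $P_0:=\{z\}$. Let $A_i$ be the set of arcs that meet $P_i$, and let $P_{i+1}$ consist of $P_i$ and the endpoints of the arcs in $A_i$. Then $A_0\subseteq A_1\subseteq\cdots$, $|A_0|=k$ and $|P_i|\le(2k+1)^i$.

The algorithm partitions the arcs into groups $G_0,\dots,G_{r-1}$ and a residual set $R$.

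1. Independently for each $a\in A_0$, draw a configuration $C_a\ni a$ with probabilities $x_C$, and an independent uniform number $g(a)\in\{0,\dots,r-1\}$. Give each arc of $A_r$ that lies in some $C_a$ to one such $a$. Put the other arcs of $A_r$ in $R$.
2. If an arc given to $a$ lies in $A_{g(a)+1}\setminus A_{g(a)}$, put it in $R$. Otherwise put it in $G_{g(a)}$.
3. Split $I\setminus A_r$ among the groups so that, at a point where this set has load $\lambda$, each group receives load at most $\lceil\lambda/r\rceil$.

Step 3 is possible because these arcs are intervals, whose incidence matrix with the points is totally unimodular. We can thus extract a subset whose load everywhere is $\lfloor\lambda/r\rfloor$ or $\lceil\lambda/r\rceil$, and continue with $r-1$ parts.

The set $R$ misses $z$, so it can be colored with as many colors as its maximum load. We claim that the same holds for each $G_i$.

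Color each arc of $G_i\cap A_i$ by the element $a$ to which it was given. The number of these colors equals the load of $G_i$ at $z$. Every other arc of $G_i$ is outside $A_{i+1}$, so it lies inside one of the open pieces into which $P_{i+1}$ cuts the circle. An arc of $A_i$ either contains such a piece or misses it. In each piece, therefore, the number of unavailable colors equals the load of $G_i\cap A_i$, and the remaining arcs can be colored as intervals. This proves the claim.

It remains to bound the loads. For a point $y$, let $\lambda(y)\le k$ be the load of $A_r$ at $y$, and consider the following $r+2$ random variables.

- For each $i$, the number of $a$ with $g(a)=i$ such that $C_a\cap A_r$ covers $y$. Its expectation is $\lambda(y)/r$.
- The number of $a$ such that $C_a\cap(A_{g(a)+1}\setminus A_{g(a)})$ covers $y$. Its expectation is at most $k/r$.
- The number of arcs of $A_r$ through $y$ that lie in no $C_a$. Its expectation is at most $k/e$, because for each arc the probabilities of lying in the various $C_a$ sum to 1.

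A configuration has at most one arc through $y$. So each variable changes by at most 1 when one pair $(C_a,g(a))$ changes. The variables depend on $y$ only through its position relative to $P_{r+1}$, for which there are at most $2(2k+1)^{r+1}$ possibilities.

Put $t:=k^{2/3}$. By Lemma 4 and the union bound, for large $k$, with probability at least $1/2$ no variable exceeds its expectation by $t$. Then each $G_i$ has maximum load at most $k/r+t+1$, and $R$ has maximum load at most $k/e+k/r+2t$. For large $k$, the number of colors is at most

$$\Big(1+\frac1e+\frac1r\Big)k+(r+2)k^{2/3}+r\ \le\ \Big(1+\frac1e+\varepsilon\Big)k .$$

We repeat the random steps until this bound is met. $\square$

## 8 Final Remarks

The constants $\gamma$ and $\gamma'$ are very small, since they inherit the losses of the assignment tester and of the monotone expander. We have not tried to estimate them. The best achievable ratio for Arc Coloring remains to be determined. So does the asymptotic integrality gap of its LP relaxation, which by Corollary 2 and the proof of Theorem 5 lies between $1+\gamma$ and $1+1/e$.

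In our hard Arc Coloring instances, every configuration has at most a constant number of arcs. When this number is two, the problem is solved by matching. It would be interesting to know whether three already excludes an approximation scheme.

Finally, Theorem 1 does not refer to circles. It may be useful for other packing and covering problems whose constraints compare positions along a few linear orders.
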